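\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Exact Identification Conditions for the Random Intercept Cross-Lagged Panel Model: Measurement Error, Growth Factors, and Longer Lags}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The random intercept cross-lagged panel model (RI-CLPM) is often extended by measurement error, random growth factors, or longer lags. An exact condition for global identification is known for the basic model. We obtain exact conditions for these extensions, with \(p\) variables, \(T\) waves, \(k\) random effects with known loadings, and parameters that vary by wave. With \(q\) lags and no measurement error, identification holds if and only if an observable matrix retains full column rank when any \(q+1\) consecutive waves are deleted. We also describe all observationally equivalent parameters. With one lag and measurement error, identification holds if and only if the transition matrices are nonsingular and \(T-2\) explicit matrix pencils have full column rank at every nonzero complex argument. In both models, global identification, local identification, and nonsingular Fisher information are equivalent at every parameter value. The conditions give the exact number of waves needed for polynomial growth and show that positive degrees of freedom can accompany a model that is nowhere identified.
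\end{abstract}

\section{Introduction}
\label{sec:introduction}

Panel studies in psychology often ask whether a temporary change in one variable predicts a later change in another. The random intercept cross-lagged panel model (RI-CLPM) addresses this question by placing a vector autoregression on deviations from stable individual levels (Hamaker et al., 2015). Applications frequently require more than this basic specification. Individuals may follow their own trends, as in the latent curve model with structured residuals (Curran et al., 2014), and effects may extend over several waves. Scores may also contain measurement error, as in the stable trait, autoregressive trait, and state (STARTS) model (Kenny \& Zautra, 1995). Each addition gives the model another way to explain the same covariances.

The closest earlier result is Theorem~1 of Cao (2026), a necessary and sufficient rank condition for global identification with random intercepts, one lag, and no measurement error. Its proof uses zero blocks of the within-person precision matrix, which are generally lost when measurement error is added. For standard extensions, the literature reports required numbers of waves (Usami et al., 2019). Four waves is the familiar requirement for STARTS, usually stated under stationarity or constant error variances (Kenny \& Zautra, 1995; Usami, 2022, 2026). For econometric panel regressions with constant slopes and unknown factors, Bai and Mones (2025) prove global identification for almost all factor values, and Hayakawa and Yamagata (2026) study local identification. These results do not determine which parameter values of the extended RI-CLPM are identified.

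First, we show that rank-one changes in the random-effect covariance decide identification for a broad class of within-person processes (Theorem~\ref{thm:rank-one}). For any lag order and any known loadings, this gives a row-deletion criterion, and we determine the whole identified set when the criterion fails (Theorem~\ref{thm:lag}). The model of Cao (2026) is a special case. Second, we obtain a necessary and sufficient condition when one lag is combined with wave-specific measurement error (Theorem~\ref{thm:error}). This is our main result. Rank-one changes no longer suffice in that model, because complex eigenvalues create an additional kind of nonidentification. Third, we find the exact number of waves required when each variable has its own polynomial growth order (Theorem~\ref{thm:waves}), and we examine whether stationary processes can be exceptions.

\section{The Extended Panel Model}
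\label{sec:model}

We build on the matrix notation of Cao (2026). After specifying the two models, we describe the within-person covariance through the ranks of its submatrices.

\subsection{Random Effects, Dynamics, and Measurement Error}

For individual \(i\) and waves \(t=1,\ldots,T\), the observation \(y_{it}\in\R^p\), \(p\ge1\), satisfies
\begin{align}
 y_{it}&=\mu_t+X_t\eta_i+w_{it}+e_{it},\label{eq:observation}\\
 w_{it}&=\sum_{j=1}^{\min(q,t-1)}F_{t,j}w_{i,t-j}+\varepsilon_{it}.\label{eq:within}
\end{align}
The means \(\mu_t\) and the \(p\times p\) transition matrices \(F_{t,j}\) are unrestricted. The loadings \(X_t\in\R^{p\times k}\) are known, and their vertical stack \(X\) has rank \(k\ge1\). All the inputs \(\eta_i\), \(\varepsilon_{it}\), and \(e_{it}\) are independent centered Gaussian vectors, with covariances \(\Omega\succ0\), \(\Psi_t\succ0\), and \(\Theta_t\), respectively. When \(q=1\), we write \(F_t\) for \(F_{t,1}\).

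The \emph{lag-\(q\) model} has \(q\ge1\), \(T\ge q+1\), and \(\Theta_t=0\). Taking \(q=1\) and \(X_t=I_p\) gives the basic RI-CLPM. The \emph{error model} has \(q=1\), \(T\ge3\), and covariances \(\Theta_t\succ0\) that are free except for
\begin{equation}
 \Theta_1=\Theta_2,\qquad \Theta_T=\Theta_{T-1}.
 \label{eq:endpoints}
\end{equation}
Some such normalization is unavoidable. As in the quasi-simplex model (J\"oreskog, 1970), a small change in \(\Theta_1\) or \(\Theta_T\) alone can always be absorbed into the within-person process. Taking \(X_t=I_p\) gives the multivariate STARTS model without stationarity.

\subsection{Covariance Blocks and Their Ranks}

Let \(K\) be the covariance of the stacked within-person trajectory, and let \(\mathcal L\) be the unit lower block-triangular matrix with \(-F_{t,j}\) in position \((t,t-j)\). The observed covariance and the within-person precision are
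\begin{equation}
 \begin{aligned}
 \Sigma&=X\Omega X^\top+K+\diag(\Theta_1,\ldots,\Theta_T),\\
 Q&=K^{-1}=\mathcal L^\top\diag(\Psi_1^{-1},\ldots,\Psi_T^{-1})\mathcal L.
 \end{aligned}
 \label{eq:Sigma}
\end{equation}
Subscripts select waves. Thus \(K_{\ge a,\le b}\) consists of block rows \(a,\ldots,T\) and block columns \(1,\ldots,b\). We write \(\col M\) for the column space of \(M\).

Three properties of a matrix \(K\succ0\) are equivalent: it arises from \eqref{eq:within}; its inverse has \(Q_{ts}=0\) for \(|t-s|>q\); and
\begin{equation}
 \rank K_{\ge a,\le a+q-1}\le pq,\qquad a=1,\ldots,T-q+1.
 \label{eq:markov-rank}
\end{equation}
This relation between bands and ranks is classical (see Strang \& Nguyen, 2004), and the argument is short. The first property gives the second by \eqref{eq:Sigma}. The second makes the waves before \(a\) and after \(a+q-1\) conditionally independent given the \(q\) waves between them. Their conditional cross-covariance is the Schur complement, in \(K_{\ge a,\le a+q-1}\), of the invertible covariance of these \(q\) waves. Hence the independence is equivalent to \eqref{eq:markov-rank}, and the rank is then exactly \(pq\). Finally, this independence implies that the regression of each wave on its whole past uses only \(q\) lags. These regressions recover all \(F_{t,j}\) and \(\Psi_t\) as smooth functions of \(K\).

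Reversing time preserves the band of \(Q\). The regression of \(w_{it}\) on all later waves therefore also uses at most \(q\) of them, and we denote its coefficients by \(G_{t,j}\). For \(q=1\),
\[
 G_t=K_{tt}F_{t+1}^\top K_{t+1,t+1}^{-1},
\]
so \(G_t\) is nonsingular exactly when \(F_{t+1}\) is.

Call a vector \(x\in\R^{pT}\) \emph{forward at \(t\)} if \(x_t=\sum_jF_{t,j}x_{t-j}\), and \emph{backward at \(t\)} if \(x_t=\sum_jG_{t,j}x_{t+j}\). With \(b=a+q-1\), we have
\begin{align}
 x_{\ge a}\in\col K_{\ge a,\le b}
 &\iff (Qx)_{>b}=0\iff x\text{ is forward at all }t>b,\label{eq:forward}\\
 x_{\le b}\in\col K_{\le b,\ge a}
 &\iff (Qx)_{<a}=0\iff x\text{ is backward at all }t<a.\label{eq:backward}
\end{align}
To verify \eqref{eq:forward}, suppose \(x_{\ge a}=(Ku)_{\ge a}\) with \(u_{>b}=0\). Then \(x-Ku\) vanishes from wave \(a\) onward, so the band of \(Q\) makes \(Qx-u\) vanish after wave \(b\). For the converse, take \(u=Qx\). The second equivalence holds because \(Qx\) is an invertible upper block-triangular matrix times \(\mathcal Lx\). Time reversal gives \eqref{eq:backward}.

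\subsection{Three Notions of Identification}

The means are always identified. Let \(\theta\) collect the remaining free parameters, which range over an open set. Two admissible values are \emph{equivalent} if they give the same \(\Sigma\). We call \(\theta\) \emph{globally identified} if it has no other equivalent value, and \emph{locally identified} if it has none in some neighborhood (Rothenberg, 1971). We call it \emph{regular} if the differential of \(\theta\mapsto\Sigma\) is injective there. The Fisher information for one trajectory is the quadratic form \(\frac12\tr[(\Sigma^{-1}\dd\Sigma)^2]\), so regularity means nonsingular information. Both global identification and regularity imply local identification.

\section{Identification}
\label{sec:identification}

Suppose that \(\widetilde\theta\) is equivalent to \(\theta\), and put \(\Delta=\widetilde\Omega-\Omega\) and \(D_t=\widetilde\Theta_t-\Theta_t\). Then
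\begin{equation}
 \widetilde K=K-X\Delta X^\top-\diag(D_1,\ldots,D_T).
 \label{eq:perturb}
\end{equation}
We must decide when a nonzero perturbation of this form preserves \eqref{eq:markov-rank}. We begin with a single submatrix and then link the resulting inequalities across waves.

\subsection{Perturbations That Preserve a Rank Bound}

If \(\Delta\ne0\) and the columns of \(U\) form a basis of \(\col\Delta\), then \(\Delta=U\Delta_0U^\top\) with \(\Delta_0\) invertible. The following consequence of Sylvester's rank inequality applies to this factorization.

\begin{lemma}
\label{lem:rank}
Let \(M\) have rank \(n\), let \(Y_+\) and \(Y_-\) have \(m\) columns, and let \(\Delta_0\) be an invertible \(m\times m\) matrix. Set
\[
 n^+=\dim\{c:Y_+c\in\col M\},\qquad n^-=\dim\{c:Y_-c\in\col M^\top\}.
\]
Then \(n^++n^-\ge m\) under either of the following conditions:
\begin{enumerate}
 \item[(i)] \(\rank(M-Y_+\Delta_0Y_-^\top)\le n\);
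 \item[(ii)] some smooth curve \(M(s)\) of matrices of rank at most \(n\) has \(M(0)=M\) and \(M'(0)=-Y_+\Delta_0Y_-^\top\).
\end{enumerate}
\end{lemma}

\begin{proof}
Write \(M=AB^\top\), where \(A\) and \(B\) have \(n\) columns. Then
\[
 M-Y_+\Delta_0Y_-^\top
 =\begin{pmatrix}A&Y_+\end{pmatrix}
 \begin{pmatrix}I_n&0\\0&-\Delta_0\end{pmatrix}
 \begin{pmatrix}B&Y_-\end{pmatrix}^\top.
\]
The outer factors have ranks \(n+m-n^+\) and \(n+m-n^-\). By Sylvester's inequality, the product has rank at least \(n+m-n^+-n^-\). This settles (i).

Under (ii), the rank of \(M(s)\) is constant near zero, so each \(u\in\ker M\) extends to a smooth curve with \(M(s)u(s)=0\). Differentiating gives \(M'(0)u\in\col M\). Hence \(\Delta_0\) maps \(Y_-^\top\ker M\) injectively into \(\{c:Y_+c\in\col M\}\). The orthogonal complement of \(Y_-^\top\ker M\) is \(\{c:Y_-c\in\col M^\top\}\), so \(m-n^-\le n^+\).
\end{proof}

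The two parts let us treat global identification and regularity together. If \(\dd\Sigma=0\), then \(\dd K=-X\Delta X^\top-\diag(D_1,\ldots,D_T)\) with \(\Delta=\dd\Omega\) and \(D_t=\dd\Theta_t\). Our sufficiency proofs use \eqref{eq:perturb} only through Lemma~\ref{lem:rank} to conclude that \(\Delta\) and all \(D_t\) vanish. With part (i), this gives \(\widetilde K=K\) and \(\widetilde\theta=\theta\). With part (ii), it gives \(\dd K=0\) and \(\dd\theta=0\).

\subsection{Reduction to Rank-One Perturbations}

Consider the decomposition \(\Sigma=X\Omega X^\top+K\), where \(\Omega\succ0\) and \(K\succ0\) are subject only to finitely many bounds
\begin{equation}
 \rank K_{\ge a_j,\le b_j}\le n_j,
 \qquad a_1\le a_2\le\cdots,\quad b_1\le b_2\le\cdots.
 \label{eq:ladder}
\end{equation}
This class includes the lag-\(q\) model. It also includes banded covariances, as generated by moving averages, and the bounds \(\rank K_{\ge t+1,\le t}\le n_t\) that describe a time-varying process with a state of limited dimension.

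Fix \((\Omega,K)\). Retain the bounds that hold with equality at \(K\), and renumber them \(j=1,\ldots,J\). Define subspaces of \(\R^k\) by
\[
 N_j^+=\{v:X_{\ge a_j}v\in\col K_{\ge a_j,\le b_j}\},\qquad
 N_j^-=\{v:X_{\le b_j}v\in\col K_{\le b_j,\ge a_j}\},
\]
and set \(N_0^-=N_{J+1}^+=\R^k\). Increasing \(j\) deletes rows of \(K_{\ge a_j,\le b_j}\) and adds columns. Thus \(N_j^+\) increases with \(j\), and \(N_j^-\) decreases.

\begin{theorem}[Rank-One Criterion]
\label{thm:rank-one}
Under \eqref{eq:ladder}, \(\Sigma\) determines \((\Omega,K)\) if and only if
\begin{equation}
 N_{j-1}^-\cap N_j^+=\{0\},\qquad j=1,\ldots,J+1.
 \label{eq:chain}
\end{equation}
If \(v\ne0\) lies in one of these intersections, then \((\Omega+svv^\top,\ K-sXvv^\top X^\top)\) is an admissible decomposition of \(\Sigma\) for all small \(|s|\).
\end{theorem}

\begin{proof}
Assume \eqref{eq:chain}, and suppose that another decomposition has \(\Delta\ne0\). Let \(V=\col\Delta\), \(m=\dim V\), and \(m_j^\pm=\dim(N_j^\pm\cap V)\). Lemma~\ref{lem:rank} and \eqref{eq:chain} give, respectively,
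\[
 m_j^++m_j^-\ge m\quad(1\le j\le J),\qquad
 m_{j-1}^-+m_j^+\le m\quad(1\le j\le J+1).
\]
Starting from \(m_0^-=m\), these inequalities successively force \(m_1^+=0\), \(m_1^-=m\), \(m_2^+=0\), and so on. They end with \(m_{J+1}^+=0\), although \(m_{J+1}^+=m>0\). Hence \(\Delta=0\).

Conversely, let \(0\ne v\in N_{j-1}^-\cap N_j^+\). Subtracting \(sXvv^\top X^\top\) does not enlarge the column space of a retained submatrix with index at least \(j\), or the row space of one with index below \(j\). Every other bound was strict and survives a change of rank one. Positive definiteness persists for small \(|s|\).
\end{proof}

\subsection{Longer Lags and the Identified Set}

For the lag-\(q\) model, put \(Z=QX\) and \(\Lambda=X^\top QX\). Given a basis \(v_1,\ldots,v_k\) of \(\R^k\), let \(\sigma_i\) and \(\tau_i\) be the first and last waves at which \(Zv_i\) is nonzero. Choose the basis to minimize \(\sum_i(\tau_i-\sigma_i)\). This is the minimal-span construction of coding theory (Kschischang \& Sorokine, 1995).

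Every nonzero combination \(\sum_ic_iZv_i\) then begins at the smallest \(\sigma_i\) and ends at the largest \(\tau_i\) among the terms with \(c_i\ne0\). Indeed, if the leading blocks canceled, the sum of the earliest-starting terms could replace the one among them that ends last, reducing the total span. The same reasoning applies to the final blocks.

\begin{theorem}[Identification of the Lag-\(q\) Model]
\label{thm:lag}
At every \(\theta\), global identification, local identification, and regularity are each equivalent to the following condition:
\begin{equation}
 \begin{gathered}
 \text{for each }a=1,\ldots,T-q,\text{ the matrix }Z\text{ has rank }k\\
 \text{after block rows }a,\ldots,a+q\text{ are deleted.}
 \end{gathered}
 \label{eq:window}
\end{equation}
Whether or not \eqref{eq:window} holds, the set of parameters equivalent to \(\theta\) is diffeomorphic to an open convex subset of \(\R^\nu\), where
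\begin{equation}
 \nu=\#\{(i,j):i\le j,\ \tau_i-\sigma_j\le q,\ \tau_j-\sigma_i\le q\}.
 \label{eq:dimension}
\end{equation}
\end{theorem}

\begin{proof}
All bounds in \eqref{eq:markov-rank} hold with equality. By \eqref{eq:forward} and \eqref{eq:backward}, for \(1\le a\le T-q\), the space \(N_a^-\cap N_{a+1}^+\) consists of the \(v\) for which \(Zv\) vanishes outside waves \(a,\ldots,a+q\). The first and last intersections in \eqref{eq:chain} are contained in the spaces for \(a=1\) and \(a=T-q\). Thus \eqref{eq:chain} is \eqref{eq:window}. Theorem~\ref{thm:rank-one} gives global identification when it holds and excludes local identification when it fails. Using Lemma~\ref{lem:rank}(ii) in the same proof gives regularity.

To describe the equivalent parameters, we use the change of variables of Cao (2026), \(H=(I_k-\Delta\Lambda)^{-1}\Delta\). The matrices \(\Omega+\Delta\) and \(K-X\Delta X^\top\) are positive definite exactly when \(-\Omega\prec\Delta\prec\Lambda^{-1}\). On this set,
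\[
 (K-X\Delta X^\top)^{-1}=Q+ZHZ^\top,\qquad
 H+\Lambda^{-1}=(\Lambda-\Lambda\Delta\Lambda)^{-1}.
\]
The second identity shows that \(\Delta\mapsto H\) is a diffeomorphism onto the convex set of symmetric matrices with \(H\succ-(\Omega^{-1}+\Lambda)^{-1}\). By the first, the remaining requirement is
\[
 Z_{\ge s+q+1}HZ_{\le s}^\top=0,\qquad s=1,\ldots,T-q-1.
\]
Write \(H=\sum_{i,j}h_{ij}v_iv_j^\top\) with \(h_{ij}=h_{ji}\). The vectors \(Z_{\le s}v_j\) with \(\sigma_j\le s\) are independent by the choice of basis, and the others vanish. The same holds for the vectors \(Z_{\ge s+q+1}v_i\) with \(\tau_i\ge s+q+1\). The requirement therefore says exactly that \(h_{ij}=0\) whenever \(\tau_i-\sigma_j>q\). This leaves \(\nu\) free entries.
\end{proof}

Since \(\Sigma Z=X(I_k+\Omega\Lambda)\), the matrices \(Z\) and \(\Sigma^{-1}X\) have the same column space. Both \eqref{eq:window} and \eqref{eq:dimension} can therefore be evaluated from the population covariance without knowing \(\theta\). For the basic RI-CLPM, Theorem~\ref{thm:lag} replaces the matrix \(\mathcal R_{p,T}\) of Cao (2026), which has \(p(p+1)/2\) columns, by matrices with \(p\) columns. It also evaluates the rank of \(\mathcal R_{p,T}\) as \(p(p+1)/2-\nu\).

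\subsection{Measurement Error and the Pencil Criterion}

In the error model, the perturbations \(D_t\) are additional unknowns. The nontrivial bounds in \eqref{eq:markov-rank} are
\begin{equation}
 \rank K_{\ge t,\le t}\le p,\qquad t=2,\ldots,T-1,
 \label{eq:error-rank}
\end{equation}
and the only diagonal block in the \(t\)th submatrix is \(K_{tt}\). Thus \(D_t\) can repair a violation at wave \(t\), provided that the required correction is symmetric.

When all transitions are nonsingular, define the \(p\times k\) matrices
\[
 R_t^-=X_t-G_{t-1}^{-1}X_{t-1},\qquad
 R_t^+=X_t-F_{t+1}^{-1}X_{t+1},\qquad 2\le t\le T-1.
\]
Then \(R_t^-v=0\) says that \(Xv\) is backward at \(t-1\), and \(R_t^+v=0\) says that it is forward at \(t+1\). For complex \(\alpha\) and \(\beta\), form the \(p(T-2)\times k\) pencil
\begin{equation}
 \mathcal P_t(\alpha,\beta)=
 \begin{pmatrix}
 (R_s^-)_{2\le s<t}\\[2pt]
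 \alpha R_t^-+\beta R_t^+\\[2pt]
 (R_s^+)_{t<s\le T-1}
 \end{pmatrix},
 \label{eq:pencil}
\end{equation}
where the first and last entries are vertical stacks, possibly empty.

\begin{theorem}[Identification With Measurement Error]
\label{thm:error}
At every \(\theta\) in the error model, global identification, local identification, and regularity are each equivalent to the following pair of conditions:
\begin{enumerate}
 \item[(a)] \(F_2,\ldots,F_T\) are nonsingular;
 \item[(b)] \(\rank\mathcal P_t(\alpha,\beta)=k\) for all \(t=2,\ldots,T-1\) and all \((\alpha,\beta)\in\C^2\setminus\{(0,0)\}\).
\end{enumerate}
If they fail, every neighborhood of \(\theta\) contains a continuum of equivalent parameters.
\end{theorem}

\begin{proof}[Proof of sufficiency]
Assume (a) and (b), and consider \eqref{eq:perturb}. Suppose first that \(\Delta\ne0\). Put \(V=\col\Delta\) and \(m=\dim V\), and for \(1\le t\le T-1\) define
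\[
 \begin{aligned}
 V_t^-&=\{v\in V:R_s^-v=0\text{ for }2\le s\le t\},\\
 V_t^+&=\{v\in V:R_s^+v=0\text{ for }t<s\le T-1\}.
 \end{aligned}
\]
In particular, \(V_1^-=V_{T-1}^+=V\).

\emph{Step 1: Submatrices unaffected by measurement error.}
The matrix \(K_{\ge t+1,\le t}\) contains no diagonal block. Its rank is at most \(p\) throughout the model, and equals \(p\) at \(\theta\) because \(K_{t+1,t}=F_{t+1}K_{tt}\) is invertible. It therefore has the column space of \(K_{\ge t+1,\le t+1}\) and the row space of \(K_{\ge t,\le t}\). By \eqref{eq:forward}, \eqref{eq:backward}, and Lemma~\ref{lem:rank}, \(\dim V_t^++\dim V_t^-\ge m\). The intersection \(V_t^+\cap V_t^-\) lies in \(\ker\mathcal P_t(1,0)\) if \(t\ge2\), and in \(\ker\mathcal P_2(0,1)\) if \(t=1\). Condition (b) gives
\begin{equation}
 V=V_t^+\oplus V_t^-,\qquad t=1,\ldots,T-1.
 \label{eq:split}
\end{equation}

\emph{Step 2: Reduction to one wave.}
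By \eqref{eq:split}, \(V_1^+=\{0\}\). Let \(t\in\{2,\ldots,T-1\}\) be the first index with \(V_t^+\ne\{0\}\), and put \(W=V_t^+\) and \(h=\dim W\). Then \(V_{t-1}^+=\{0\}\), so \(R_t^+\) is injective on \(W\). Also \(V_{t-1}^-=V\), so the kernel of \(R_t^-\) on \(V\) is \(V_t^-\). By \eqref{eq:split}, this kernel has dimension \(m-h\), and \(R_t^-V=R_t^-W\) has dimension \(h\). The first and last stacks in \eqref{eq:pencil} vanish on \(W\).

\emph{Step 3: The submatrix containing \(K_{tt}\).}
Let \(S=\col D_t\) and \(d=\dim S\). Since \(D_t\) is symmetric, \(S\) is also its row space. Let \(E_t\) place a vector of \(\R^p\) at wave \(t\) of an otherwise zero trajectory. Factor \(\Delta=U\Delta_0U^\top\) and \(D_t=U_1D_0U_1^\top\) using bases of \(V\) and \(S\). Apply Lemma~\ref{lem:rank} to \(K_{\ge t,\le t}\), with middle factor \(\diag(\Delta_0,D_0)\) and outer factors formed from the appropriate rows of \((XU,\ E_tU_1)\). It gives \(n^++n^-\ge m+d\).

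We compute the two dimensions by considering \(x=Xv+E_tz\) with \((v,z)\in V\times S\). This vector is forward at all waves after \(t\) exactly when \(v\in W\) and \(z=-R_t^+v\). Because \(V_{t-1}^-=V\), it is backward at all waves before \(t\) exactly when \(z=-R_t^-v\). Hence
\[
 n^+=\dim(R_t^+W\cap S),\qquad n^-=m-h+\dim(R_t^-W\cap S),
\]
and consequently
\[
 \dim(R_t^+W\cap S)+\dim(R_t^-W\cap S)\ge h+d.
\]
Each term on the left is at most \(\min(h,d)\). It follows that \(h=d\) and \(R_t^+W=S=R_t^-W\). Thus \((R_t^+|_W)^{-1}R_t^-\) maps \(W\) to itself. It has an eigenvector \(v\) in the complexification of \(W\), with some eigenvalue \(\lambda\). Then \(\mathcal P_t(1,-\lambda)v=0\), contrary to (b). We conclude that \(\Delta=0\).

\emph{Step 4: The error covariances.}
For each \(t=2,\ldots,T-1\), apply Lemma~\ref{lem:rank} to \(K_{\ge t,\le t}\) again, now perturbed only by \(D_t\). Nonsingularity of \(F_{t+1}\) and \(G_{t-1}\) means that no nonzero \(E_tz\) is forward at \(t+1\) or backward at \(t-1\). Thus \(n^+=n^-=0\), which forces \(D_t=0\). Equation~\eqref{eq:endpoints} gives \(D_1=D_T=0\). As explained after Lemma~\ref{lem:rank}, this proves both global identification and regularity.
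\end{proof}

\begin{proof}[Proof of necessity]
It suffices to construct a nonconstant curve of symmetric matrices \((\Delta,D_2,\ldots,D_{T-1})\) through zero along which \(\widetilde K\) satisfies \eqref{eq:error-rank}. Setting \(D_1=D_2\) and \(D_T=D_{T-1}\) does not affect those bounds. Near zero, all covariances remain positive definite, and the recovered parameters converge to \(\theta\).

Suppose that (a) fails. Then \(F_{t+1}z=0\) or \(G_{t-1}z=0\) for some \(2\le t\le T-1\) and some \(z\ne0\); a singular \(F_2\) gives a singular \(G_1\). Take \(\Delta=0\), \(D_t=szz^\top\), and the other interior perturbations zero. By \eqref{eq:forward} or \eqref{eq:backward}, applied to \(E_tz\), this does not increase the rank of \(K_{\ge t,\le t}\). The other submatrices are unchanged.

Now suppose that (a) holds and \(\mathcal P_t(\alpha,\beta)v=0\) with \((\alpha,\beta)\ne(0,0)\) and \(0\ne v\in\C^k\). Let \(W_0\subseteq\R^k\) be the common kernel of the first and last stacks in \eqref{eq:pencil}. For a matrix \(U\) with independent columns in \(W_0\), to be chosen below, take \(\Delta=U\Delta_0U^\top\) with \(\Delta_0\) small and symmetric. Set \(D_s=0\) for interior \(s\ne t\). The bounds for \(s>t\) persist by \eqref{eq:forward}, and those for \(s<t\) persist by \eqref{eq:backward}.

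To treat wave \(t\), let \(O_+\) stack \(I_p,F_{t+1},\ldots,F_T\cdots F_{t+1}\), and let \(O_-\) stack \(G_1\cdots G_{t-1},\ldots,G_{t-1},I_p\). Put \(E_+=(E_t)_{\ge t}\), \(E_-=(E_t)_{\le t}\), and
\[
 A_+=F_{t+1}^{-1}X_{t+1}U,\qquad A_-=G_{t-1}^{-1}X_{t-1}U,\qquad B_\pm=R_t^\pm U.
\]
The two recursions give
\[
 K_{\ge t,\le t}=O_+K_{tt}O_-^\top,\quad
 X_{\ge t}U=O_+A_++E_+B_+,\quad
 X_{\le t}U=O_-A_-+E_-B_-.
\]
Therefore
\[
 \widetilde K_{\ge t,\le t}=
 \begin{pmatrix}O_+&E_+\end{pmatrix}
 \begin{pmatrix}
 K_{tt}-A_+\Delta_0A_-^\top&-A_+\Delta_0B_-^\top\\
 -B_+\Delta_0A_-^\top&-B_+\Delta_0B_-^\top-D_t
 \end{pmatrix}
 \begin{pmatrix}O_-&E_-\end{pmatrix}^\top.
\]
For small \(\Delta_0\), the upper-left block of the middle matrix is invertible. Its Schur complement vanishes, and the rank bound holds, if
\begin{equation}
 \begin{aligned}
 D_t&=-B_+\Phi(\Delta_0)B_-^\top,\\
 \Phi(\Delta_0)&=\Delta_0+\Delta_0A_-^\top(K_{tt}-A_+\Delta_0A_-^\top)^{-1}A_+\Delta_0.
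 \end{aligned}
 \label{eq:repair}
\end{equation}
It remains to make \(D_t\) symmetric.

If some nonzero \(u\in W_0\) has \(R_t^+u\) and \(R_t^-u\) linearly dependent, take \(U=u\). Then \(\Delta_0\) is a scalar, and \eqref{eq:repair} is symmetric for all its small values.

Otherwise, \(\alpha\ne0\) and \(\lambda=-\beta/\alpha\) is not real, since in the excluded cases the real or imaginary part of \(v\) would be such a vector \(u\). For the same reason, \(v\) is not a complex multiple of a real vector. Write \(v=u_1+\ii u_2\) and \(\lambda=\lambda_1+\ii\lambda_2\), and take \(U=(u_1,u_2)\). The relation \(R_t^-v=\lambda R_t^+v\) becomes
\[
 B_-=B_+C,\qquad C=\begin{pmatrix}\lambda_1&\lambda_2\\-\lambda_2&\lambda_1\end{pmatrix}.
\]
Thus \(D_t\) is symmetric whenever
\[
 [\Phi(\Delta_0)C^\top]_{12}-[\Phi(\Delta_0)C^\top]_{21}=0.
\]
This is one smooth equation in the three entries of \(\Delta_0\). It holds at zero, where its linear part is \(-\lambda_2\tr\Delta_0\), and \(\lambda_2\ne0\). The implicit function theorem gives a two-dimensional surface of solutions through zero.
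\end{proof}

Condition (b) has the form of the eigenvalue test for observability of Hautus (1969). Its restriction to \((\alpha,\beta)=(1,0)\) and \((0,1)\) is exactly \eqref{eq:window} with \(q=1\). Allowing measurement error thus extends the required rank condition from two directions to all complex directions.

Nonreal directions cannot be omitted. Take \(p=2\), \(T=4\), \(X_t=I_2\), and
\[
 F_2=\tfrac12I_2,\quad F_3=\tfrac12\mathsf J,\quad F_4=I_2,\qquad
 \mathsf J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},
\]
with \(\Psi_1=\Psi_4=I_2\) and \(\Psi_2=\Psi_3=\frac34I_2\). Then \(R_2^-=-I_2\), \(R_2^+=I_2+2\mathsf J\), and \(R_3^+=0\). The pencil \(\mathcal P_3\) always has full rank, and \(\mathcal P_2\) loses rank only at \(\alpha/\beta=1\pm2\ii\). The parameter is not identified. Yet every other equivalent parameter has \(\rank\Delta=2\): for \(m=1\), Steps 1--3 would produce a loss of rank at a real argument, and Step 4 excludes \(\Delta=0\).

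For random intercepts and \(T\ge4\), a simple sufficient condition is that \(I_p-G_1\), \(I_p-F_T\), and all \(F_t\) be nonsingular. Every pencil then contains one of the invertible blocks \(R_2^-\) and \(R_{T-1}^+\).

\section{Number of Waves}
\label{sec:waves}

Let variable \(j\) have a polynomial growth curve with \(r_j\) random coefficients, evaluated at distinct measurement times. Thus \(r_j=0\) means no random effect, \(r_j=1\) a random intercept, and \(r_j=2\) an intercept and a slope. Here \(k=\sum_jr_j\), and we put \(r=\max_jr_j\). Full column rank of \(X\) requires \(r\le T\).

\subsection{Exact Thresholds for Polynomial Growth}

\begin{theorem}[Minimum Number of Waves]
\label{thm:waves}
For the lag-\(q\) model and the error model, respectively, define
\begin{equation}
 \boxed{
 \begin{aligned}
 T_{\mathrm{lag}}&=\max\{q+1+\lceil k/p\rceil,\ r+1\},\\
 T_{\mathrm{err}}&=\max\{3+\lfloor k/p\rfloor,\ r+1\}.
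 \end{aligned}}
 \label{eq:thresholds}
\end{equation}
With fewer waves, no parameter value is locally identified. With at least this many waves, all parameter values outside a set of Lebesgue measure zero are globally identified.
\end{theorem}

\begin{proof}
Put \(n=T-q-1\), with \(q=1\) in the error model. Reaching the threshold means that \(r\le T-1\), together with \(k\le pn\) in the lag-\(q\) model or \(k<pn\) in the error model.

For necessity, we may assume that condition (a) holds in the error model. The matrices in \eqref{eq:window} and \eqref{eq:pencil} have \(pn\) rows, so \(k\le pn\) is required. If \(k=pn\), then \(\det\mathcal P_t(\alpha,\beta)\) is zero or homogeneous of degree \(p\), and it has a nonzero complex root. If \(r=T\), some nonzero \(Xv\) is supported on wave 1. Then \(Zv\) is supported on waves \(1,\ldots,q+1\), and in the error model \(\mathcal P_2(0,1)v=0\).

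For sufficiency, fix one window in \eqref{eq:window} or one index \(t\) in \eqref{eq:pencil}. A vector in the kernel gives a trajectory \(x=Xv\) that satisfies \(n\) vector equations. They are forward or backward recursions, except for the pencil equation
\begin{equation}
 (\alpha+\beta)x_t=\alpha G_{t-1}^{-1}x_{t-1}+\beta F_{t+1}^{-1}x_{t+1}.
 \label{eq:middle}
\end{equation}
Each equation has its own coefficient matrices. Regard all these coefficients, using the two inverses in \eqref{eq:middle}, as free coordinates of a space \(\C^c\). For fixed \(v\) and \((\alpha,\beta)\), an equation imposes \(p\) independent affine conditions on its coefficients, has no solution, or holds identically. Call it \emph{void} in the last case.

If \(s\ge1\) equations are void, then \(x\) vanishes at \(s+q\) or more waves. In the lag-\(q\) model, this follows because each void equation makes \(x\) vanish on a different set of \(q+1\) consecutive waves. In the error model, a void recursion makes \(x\) vanish on a pair of adjacent waves within \(\{1,\ldots,t-1\}\) or \(\{t+1,\ldots,T\}\). If \eqref{eq:middle} is void, then two of \(x_{t-1},x_t,x_{t+1}\) vanish, since at most one of \(\alpha\), \(\beta\), and \(\alpha+\beta\) is zero. These \(s\) pairs are the edges of a forest, so they cover at least \(s+1\) waves.

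The trajectories \(Xv\) that vanish at \(z\) specified waves form a space of dimension \(\kappa(z)=\sum_j\max(r_j-z,0)\). This function is convex, with \(\kappa(q)\le k\) and \(\kappa(n+q)=\kappa(T-1)=0\). Hence the vectors \(v\) that make \(s\) equations void lie in finitely many subspaces of dimension at most \((1-s/n)k\). This bound also holds for \(s=0\), and it excludes \(s=n\) when \(v\ne0\).

Now count \(v\) and \((\alpha,\beta)\) up to scale. Put \(\delta=1\) in the error model, to account for \((\alpha,\beta)\), and \(\delta=0\) otherwise. The set of coefficients together with a nonzero solution having exactly \(s<n\) void equations is constructible, with dimension at most
\[
 \bigl[(1-s/n)k-1+\delta\bigr]+\bigl[c-p(n-s)\bigr]
 =c-(1-s/n)(pn-k)-1+\delta<c.
\]
Projection cannot increase dimension. All coefficients that admit a nonzero solution therefore lie in the zero set of a nonzero polynomial \(\pi\) on \(\C^c\).

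Every real choice of the coefficients, with nonsingular matrices in the error model, occurs at an admissible parameter. To see this, draw the waves in the window, or wave \(t\) alone in the error model, as independent standard normal vectors. Generate the other waves outward by the prescribed recursions, with independent standard normal innovations. The resulting precision matrix has the required band, and the prescribed matrices are the corresponding regression coefficients. Since \(\pi\) cannot vanish on an open subset of \(\R^c\), evaluating it at the coefficients gives a nonzero rational function of \(\theta\). Its zero set has measure zero. Taking the union over the finitely many windows or indices, and adding the null set on which some \(F_t\) is singular, completes the proof.
\end{proof}

Random intercepts therefore require \(q+2\) waves without measurement error and four waves with it. Intercepts and slopes for all variables require \(q+3\) and five waves, respectively. When \(p\) does not divide \(k\), adding measurement error to the one-lag model requires no further wave.

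Counting parameters does not give these thresholds. Consider four variables, three waves, one lag, and no measurement error, with four random intercepts and one random slope. There are 78 distinct covariances and 77 parameters. Nevertheless, \(T_{\mathrm{lag}}=4\), so the model is nowhere identified.

\subsection{Stationary Within-Person Processes}

Stationary parameters form a null set, so Theorem~\ref{thm:waves} does not settle their status. Suppose that the waves are equally spaced and that the true within-person trajectory is a segment of a stable stationary vector autoregression of order \(q\). The fitted model still lets all parameters vary by wave. Put \(\ell=q+1\) in the lag-\(q\) model and \(\ell=3\) in the error model.

\begin{proposition}
\label{prop:stationary}
If \(r\le3\) and \(T\ge r+\ell\), every such parameter is globally identified, provided in the error model that its transition matrix is nonsingular.
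\end{proposition}

\begin{proof}
By Theorems~\ref{thm:lag} and~\ref{thm:error}, it suffices to exclude a nonzero real vector polynomial \(x_t\) of degree below \(r\) that is backward before, and forward after, a window of \(\ell\) waves. Keep this window, \(m_-\) waves immediately before it, and \(m_+\) waves immediately after it, where \(m_-+m_+=r\).

Write \(F^{(j)}\) and \(G^{(j)}\) for the stationary forward and backward coefficients, and \(f(\omega)\succ0\) for the continuous spectral density. Both regression filters produce white noise with positive definite covariance. Evaluating the filtered spectra at zero shows that \(I_p-\sum_jF^{(j)}\) and \(I_p-\sum_jG^{(j)}\) are nonsingular. If \(m_-=0\), then \(x_t-\sum_jF^{(j)}x_{t-j}\) is thus a nonzero polynomial of degree below \(r\) with \(r\) zeros, which is impossible. The case \(m_+=0\) is symmetric.

Otherwise, \(r\le3\) implies \(|m_--m_+|\le1\). On the retained waves, \eqref{eq:forward} and \eqref{eq:backward} give \(x=Ku\) with \(u\) supported on the window. Hence
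\[
 x_t=\int_{-\pi}^{\pi}e^{\ii t\omega}f(\omega)\widehat u(\omega)\,\dd\omega,
 \qquad \widehat u(\omega)=\sum_su_se^{-\ii s\omega}.
\]
At each \(t\) in the window, take \(m_-\) backward and \(m_+\) forward differences. This uses only retained waves and annihilates \(x\). Multiplying by \(u_t^\top\) and summing gives
\[
 0=\int_{-\pi}^{\pi}(1-e^{-\ii\omega})^{m_-}(1-e^{\ii\omega})^{m_+}\,
 \widehat u(\omega)^*f(\omega)\widehat u(\omega)\,\dd\omega.
\]
The real part of the scalar factor is \(|1-e^{\ii\omega}|^{2\min(m_-,m_+)}\) times either \(1\) or \(1-\cos\omega\), and so is positive almost everywhere. Therefore \(u=0\) and \(x=0\).
\end{proof}

The proposition does not extend to cubic growth. Take \(p=1\), \(q=2\), \(r=4\), and \(T=7\), with coefficients \(20/11\) and \(-10/11\). The characteristic roots have modulus \(\sqrt{10/11}\), so the process is stable. Its backward and forward coefficients agree because it is scalar and stationary. The cubic \(x_t=(t-7)\{(t-5)(t-6)-60\}\) takes the values
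\[
 240,\quad240,\quad216,\quad174,\quad120,\quad60,\quad0.
\]
It satisfies \(11x_t=20x_{t-1}-10x_{t-2}\) for \(t=5,6,7\), and also \(11x_1=20x_2-10x_3\). Thus \(Qx\) is supported on waves 2, 3, and 4, and \eqref{eq:window} fails.

\section{Conclusion}
\label{sec:conclusion}

Rank bounds on covariance submatrices give exact identification conditions for the principal extensions of the RI-CLPM considered here. Without measurement error, a failure can always be traced to one combination of the random effects and \(q+1\) consecutive waves. With measurement error, it arises from a singular transition or from a real or complex eigenvalue of a pencil. In both models, nonsingular information at a parameter value rules out every other equivalent value, however distant.

For study design, \eqref{eq:thresholds} gives the smallest number of waves at which identification is possible, and that number suffices for almost all parameters. Our conditions remain sufficient under further restrictions, such as diagonal or constant error covariances, although they need not remain necessary. Exact conditions for those restricted models, and for measurement error combined with several lags, are not obtained here.

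\section*{References}
\begingroup
\setlength{\parindent}{-1.5em}
\setlength{\leftskip}{1.5em}
\setlength{\parskip}{3pt}

\noindent\hspace*{-1.5em}Bai, J., \& Mones, P. (2025). \emph{Global identification of dynamic panel models with interactive effects}. arXiv:2504.14354.

Cao, Z. (2026). \emph{The random intercept cross-lagged panel model as a statistical model: Identification, estimation, and model comparison}. arXiv:2611.34663.

Curran, P. J., Howard, A. L., Bainter, S. A., Lane, S. T., \& McGinley, J. S. (2014). The separation of between-person and within-person components of individual change over time: A latent curve model with structured residuals. \emph{Journal of Consulting and Clinical Psychology, 82}, 879--894.

Hamaker, E. L., Kuiper, R. M., \& Grasman, R. P. P. P. (2015). A critique of the cross-lagged panel model. \emph{Psychological Methods, 20}, 102--116.

Hautus, M. L. J. (1969). Controllability and observability conditions of linear autonomous systems. \emph{Indagationes Mathematicae, 31}, 443--448.

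Hayakawa, K., \& Yamagata, T. (2026). \emph{A covariance structure approach to identification and estimation in short linear panel regressions with dynamics, endogeneity, and interactive fixed effects}. arXiv:2612.21272.

J\"oreskog, K. G. (1970). Estimation and testing of simplex models. \emph{British Journal of Mathematical and Statistical Psychology, 23}, 121--145.

Kenny, D. A., \& Zautra, A. (1995). The trait-state-error model for multiwave data. \emph{Journal of Consulting and Clinical Psychology, 63}, 52--59.

Kschischang, F. R., \& Sorokine, V. (1995). On the trellis structure of block codes. \emph{IEEE Transactions on Information Theory, 41}, 1924--1937.

Rothenberg, T. J. (1971). Identification in parametric models. \emph{Econometrica, 39}, 577--591.

Strang, G., \& Nguyen, T. (2004). The interplay of ranks of submatrices. \emph{SIAM Review, 46}, 637--646.

Usami, S. (2022). Statistical models for the inference of within-person relations: A random intercept cross-lagged panel model and its interpretation. \emph{Japanese Journal of Developmental Psychology, 33}, 267--286. English translation, arXiv:2603.28656.

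Usami, S. (2026). \emph{Matrix decomposition-based approach to estimate the STARTS model}. arXiv:2601.01163.

Usami, S., Murayama, K., \& Hamaker, E. L. (2019). A unified framework of longitudinal models to examine reciprocal relations. \emph{Psychological Methods, 24}, 637--657.

\endgroup
\end{document}
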